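# Short proofs of the Fontecilla–Steihaug–Tapia convergence theorems for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontecilla, Steihaug and Tapia characterized q-superlinear convergence of the diagonalized multiplier method by two conditions on its steps. We obtain both directions of their characterization at once, from an exact linear equation for the new error. As in their work, the iterates are assumed to converge to a solution at which the constraint gradients are independent and the second order sufficiency condition holds. Second derivatives are needed only at that point. When the Hessian of the augmented Lagrangian is nonsingular, the same device gives their other characterization, which involves the multipliers. Combined with a Lyapunov function, it also gives their two local convergence theorems, under their hypotheses on the updates.

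## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$. Its Lagrangian and augmented Lagrangian are

$$l(x,\lambda)=f(x)+g(x)^t\lambda,\qquad L(x,\lambda,c)=l(x,\lambda)+\tfrac c2\,g(x)^tg(x).$$

Fix $c\ge0$. Starting from $(x_0,\lambda_0,B_0)$, Tapia's diagonalized multiplier method (DMM) [13] repeats the steps

$$\lambda_{k+1}=U(x_k,\lambda_k,B_k), \tag{1.2}$$

$$B_ks_k=-\nabla_xL(x_k,\lambda_{k+1},c),\qquad x_{k+1}=x_k+s_k, \tag{1.3}$$

$$B_{k+1}=\mathcal B(x_k,\lambda_k,B_k). \tag{1.4}$$

Here $U$ updates the multiplier and $\mathcal B$ updates the approximate Hessian. Successive quadratic programming (SQP) corresponds to the Newton multiplier update

$$U(x,\lambda,B)=\lambda+(\nabla g^tB^{-1}\nabla g)^{-1}\big(g-\nabla g^tB^{-1}\nabla_xL(x,\lambda,c)\big), \tag{1.5}$$

in which $g$ and the $n\times m$ matrix $\nabla g$ are evaluated at $x$.

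Our main subject is Theorem 5.3 of Fontecilla, Steihaug and Tapia [7]. Suppose that $x_k$ converges to a solution $x_*$ with independent constraint gradients at which second order sufficiency holds. The theorem states that the convergence is q-superlinear exactly when two quantities are $o(|s_k|)$: the projected error of $B_k$ along $s_k$, and the residual of the linearized constraints.

We first recall the earlier proofs. Dennis and Moré [5] gave the model for such results in the setting of nonlinear equations. Boggs, Tolle and Wang [2] treated SQP, and Nocedal and Overton [9] relaxed their hypotheses. The proof in [7], which allows any multiplier update, introduces an auxiliary nonlinear function, bounds it above and below, and expands it between consecutive iterates. The short derivation of the SQP case by Stoer and Tapia [12] recasts the iteration as a quasi-Newton method for an auxiliary system and applies the Dennis–Moré theorem. Fernández, Izmailov and Solodov [6] reach inequality constrained and degenerate problems through error bounds, as do Sarabi [11] and Wu, Wang and Hu [14]. Closest to our argument is the direct proof for SQP in Bonnans, Gilbert, Lemaréchal and Sagastizábal [3, Theorem 15.7], which expands the optimality conditions about the solution. (The descriptions of the proofs in [3] and [12] are from memory. Nothing proved below depends on them.)

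There are thus two ways of expanding, and each has a cost. Expansion between $x_k$ and $x_{k+1}$ leaves a remainder of the desired size $o(|s_k|)$. However, it produces a nonlinear residual at $x_{k+1}$, and a further estimate must relate that residual to the error. Expansion about $x_*$ produces the error itself. However, its remainder is $o(|x_k-x_*|)$, which is not known in advance to be $o(|s_k|)$, so it must be disposed of in each direction of the proof.

We avoid both costs by using slope matrices, which represent the problem functions between $x_*$ and $x_k$ with no remainder. The step $x_*-x_k$ then solves a linear system exactly. The residual of $s_k$ in that system is a matrix times $x_{k+1}-x_*$, and it agrees with the two quantities in the theorem up to $o(|s_k|)$. Necessity and sufficiency are read from this one equation, numbered (4.7) below.

The ingredients are classical. Slopes are Carathéodory's form of differentiability [1], and averaged Hessians, a special case, are common in quasi-Newton analysis (see, e.g., [10]). Elimination of the multiplier by projection and the rank argument in Theorem 4.2 occur in [7]. Lemma 2.2(b) goes back to [5]. Our contribution is the arrangement that removes the remainder estimates.

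Section 2 contains the assumptions, two elementary lemmas and the definitions. In Section 3 we prove Theorems 3.1 and 3.2 of [7], which extend work of Glad [8]. The induction of Broyden, Dennis and Moré [4] used in [7] is replaced there by Lyapunov's invariant set argument. In Section 4 we prove Theorems 5.1 and 5.3 and Corollary 5.4 of [7]. We do not revisit the other applications to particular updates. The main proof, that of Theorem 4.2, can be read directly after Lemma 2.2.

## 2. Preliminaries

Let $x_*$ solve (1.1) with multiplier $\lambda_*$, so that $\nabla_xl(x_*,\lambda_*)=0$ and $g(x_*)=0$. A subscript $k$ or $*$ on a function denotes its value at $x_k$ or $x_*$. Put

$$A_*=\nabla_x^2l(x_*,\lambda_*),\qquad A^c=\nabla_x^2L(x_*,\lambda_*,c)=A_*+c\nabla g_*\nabla g_*^t .$$

Each result will say which of the following assumptions it uses.

**A1.** The gradients $\nabla f$ and $\nabla g$ exist near $x_*$ and are differentiable at $x_*$.

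**A2.** $\nabla g_*$ has full column rank.

**A3.** $v^tA_*v>0$ whenever $v\neq0$ and $\nabla g_*^tv=0$.

**A4.** $A^c$ is nonsingular.

Assumption A1 is weaker than the Lipschitz continuity of second derivatives required in [7]. We never need the assumption of [7] that $A_*$ is nonsingular. Our A4 is the restriction on $c$ made there just before Definition 2.5, and the main theorem does not use it.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for any fixed matrix norm. The notation $a_k=o(b_k)$ means that, for each $\epsilon>0$, $|a_k|\le\epsilon|b_k|$ for all large $k$. When $b_k\neq0$ this is the usual statement $|a_k|/|b_k|\to0$. Finally, $e=x-x_*$ and $e_k=x_k-x_*$, so that $e_{k+1}=e_k+s_k$.

**LEMMA 2.1.** *Under A1 there are matrices $A(x)$ and $J(x)$, defined for $x$ near $x_*$ and continuous at $x_*$, such that*

$$\nabla_xl(x,\lambda_*)=A(x)e,\qquad g(x)=J(x)e,\qquad A(x_*)=A_*,\qquad J(x_*)=\nabla g_*^t. \tag{2.1}$$

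*Proof.* Let $F$ be $\nabla_xl(\cdot,\lambda_*)$ or $g$. Set $S(x_*)=F'(x_*)$ and, for $e\ne0$,

$$S(x)=F'(x_*)+\frac{(F(x)-F'(x_*)e)\,e^t}{|e|^2}.$$

Then $S(x)e=F(x)$. Since $F(x_*)=0$, the definition of the derivative gives $|S(x)-F'(x_*)|=|F(x)-F'(x_*)e|/|e|\to0$. $\square$

Put $H(x)=A(x)+c\nabla g(x)J(x)$. This matrix is continuous at $x_*$ with $H(x_*)=A^c$, and for every $\lambda$

$$\nabla_xL(x,\lambda,c)=A(x)e+\nabla g(x)\big(\lambda-\lambda_*+cg(x)\big)=H(x)e+\nabla g(x)(\lambda-\lambda_*). \tag{2.2}$$

**LEMMA 2.2.** *(a) If the matrices $M_k$ converge to a matrix $M$ of full column rank, then $M_kv_k=o(s_k)$ if and only if $v_k=o(s_k)$.*

*(b) $e_{k+1}=o(e_k)$ if and only if $e_{k+1}=o(s_k)$.*

*Proof.* (a) Let $2\alpha=\min_{|v|=1}|Mv|>0$. Once $|M_k-M|\le\alpha$, we have $\alpha|v|\le|M_kv|\le(|M|+\alpha)|v|$ for all $v$.

(b) The numbers $|e_k|$ and $|s_k|$ differ by at most $|e_{k+1}|$. So if $|e_{k+1}|$ is at most $\epsilon<1$ times one of them, it is at most $\epsilon/(1-\epsilon)$ times the other. $\square$

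The remaining definitions come from [7] and are used only in Section 3. Assume A4. Write $z=(x,\lambda,B)$ and $z_*=(x_*,\lambda_*,A^c)$, and let $z_+$ be the result of applying (1.2)–(1.4) once to $z$. Put

$$u=\lambda-\lambda_*,\qquad E=B-A^c,\qquad W=(A^c)^{-1}\nabla g_*,$$

and let $e_+,u_+,E_+$ be the errors at $z_+$. Suppose that $U$ and $\mathcal B$ are defined on a neighborhood $N$ of $z_*$ in which every $B$ is nonsingular.

**DEFINITION 2.3.** The update $\mathcal B$ is of *bounded deterioration* if there are $\alpha_1,\alpha_2\ge0$ such that, on $N$,

$$\|E_+\|\le(1+\alpha_1\sigma)\|E\|+\alpha_2\sigma,\qquad \sigma=\max\{|e|,|e_+|,|u|,|u_+|\}. \tag{2.3}$$

The update $U$ is *$x$-dominated* with constant $\phi_0\in[0,1)$ if $|Wu_+|\le\phi_0|e|$ on $N$. It is *weakly $x$-dominated* with constant $\phi_0\in[0,1)$ if $|W|<1$ and, on $N$,

$$|U(z_+)-\lambda_*|\le\phi_0\max\{|e|,|u_+|\}. \tag{2.4}$$

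It is *consistent* if it is continuous and $U(x_*,\lambda_*,B)=\lambda_*$ whenever $(x_*,\lambda_*,B)\in N$.

## 3. Local convergence

Cases (a) and (b) of the next theorem are Theorems 3.1 and 3.2 of [7]. They differ only in the measure of error $w$, so one proof serves for both.

**THEOREM 3.1.** *Assume A1, A2 and A4, and let $\mathcal B$ be of bounded deterioration. Suppose that either*

*(a) $U$ is $x$-dominated with constant $\phi_0$, in which case put $\phi=\phi_0$ and $w(z)=|e|$; or*

*(b) $U$ is consistent and weakly $x$-dominated with constant $\phi_0$, in which case put $\phi=\max\{\phi_0,|W|\}$ and $w(z)=\max\{|e|,|u_+|\}$.*

*Then for each $r\in(\phi,1)$ there is a neighborhood of $z_*$ such that, for every $z_0$ in it, the DMM is well defined, $(x_k,\lambda_k)\to(x_*,\lambda_*)$, the sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and*

$$w(z_{k+1})\le r\,w(z_k)\qquad\text{for all }k\ge0. \tag{3.1}$$

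*Proof.* In both cases $w$ is continuous at $z_*$ and vanishes there, and for some constant $\kappa\ge1$

$$|e|\le w,\qquad |Wu_+|\le\phi w,\qquad |u_+|\le\kappa w. \tag{3.2}$$

In case (a) the third inequality follows from the second, because $W$ has full column rank.

By (1.3) and (2.2),

$$e_+=\big(I-B^{-1}H(x)\big)e-B^{-1}\nabla g(x)\,u_+ .$$

As $z\to z_*$, the matrices $I-B^{-1}H(x)$ and $B^{-1}\nabla g(x)$ tend to $0$ and $W$. By (3.2), therefore, $|e_+|\le rw$ for $z$ near $z_*$, and so $\sigma\le|u|+\kappa w$. Put $K=1+\alpha_1+\alpha_2$. For such $z$ with $\|E\|\le1$, (2.3) gives

$$\|E_+\|\le\|E\|+K|u|+K\kappa w. \tag{3.3}$$

These bounds show that $z_+\in N$ for $z$ near $z_*$. Using (2.4) in case (b), we then have $w(z_+)\le rw(z)$ in both cases.

Now define

$$V(z)=\|E\|+K|u|+Cw(z),\qquad C=\frac{2K\kappa}{1-r}.$$

Adding the bounds for the three terms of $V(z_+)$ gives

$$V(z_+)\le\|E\|+K|u|+(2K\kappa+Cr)\,w=V(z).$$

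Choose $\delta>0$ so that the closed ball $\|E\|+|u|+|e|\le\delta$ lies in $N$ and all of the above holds on it. Since $K,C\ge1$, the set $\{z\in N:V(z)\le\delta\}$ lies in this ball, and so it is mapped into itself. It is a neighborhood of $z_*$, because $V(z)\to V(z_*)=0$ as $z\to z_*$.

Every sequence started in this set is therefore well defined and satisfies (3.1). Convergence follows from (3.2). The $B_k$ stay in a compact set of nonsingular matrices, so they and their inverses are bounded. $\square$

## 4. Superlinear convergence

In this section the sequences need only satisfy (1.3) and

**A5.** $x_k\to x_*$.

In particular, we do not assume that $\{\lambda_k\}$ or $\{B_k\}$ is bounded. The sequence $\{x_k\}$ converges q-superlinearly when

$$e_{k+1}=o(e_k). \tag{4.1}$$

The first characterization, Theorem 5.1 of [7], relates (4.1) to the conditions

$$(B_k-A^c)s_k=o(s_k), \tag{4.2}$$

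$$\lambda_{k+1}-\lambda_*=o(s_k). \tag{4.3}$$

**THEOREM 4.1.** *Assume A1, A2, A4 and A5. If two of the conditions (4.1)–(4.3) hold, so does the remaining one.*

*Proof.* Substituting (2.2) and $e_k=e_{k+1}-s_k$ in (1.3) gives

$$H_ke_{k+1}+(B_k-H_k)s_k+\nabla g_k(\lambda_{k+1}-\lambda_*)=0.$$

We have $H_k\to A^c$ and $\nabla g_k\to\nabla g_*$. By Lemma 2.2, the three terms are $o(s_k)$ exactly when (4.1), (4.2) and (4.3), respectively, hold. Their sum is zero. $\square$

Assumption A4 is not repeated in the statement of this theorem in [7], but the proof there uses it, and it cannot be dropped. Take $f(a,b)=(a^2-b^2)/2$, $g(a,b)=b$ and $c=1$. Then $A_*=\operatorname{diag}(1,-1)$ and $A^c=\operatorname{diag}(1,0)$. The sequences $x_k=(0,2^{-k})$, $B_k=\operatorname{diag}(1,2^{-k})$ and $\lambda_{k+1}=2^{-2k-1}$ satisfy (1.3), (4.2) and (4.3), but not (4.1).

We come to the main result, Theorem 5.3 of [7]. Let

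$$P(x)=I-\nabla g(x)\big[\nabla g(x)^t\nabla g(x)\big]^{-1}\nabla g(x)^t$$

be the orthogonal projector onto the null space of $\nabla g(x)^t$. Under A1 and A2 it is defined near $x_*$ and continuous at $x_*$.

**THEOREM 4.2.** *Assume A1, A2, A3 and A5. Then $\{x_k\}$ converges q-superlinearly if and only if both*

$$P_k(B_k-A_*)s_k=o(s_k) \tag{4.4}$$

*and*

$$g_k+\nabla g_k^ts_k=o(s_k). \tag{4.5}$$

*Proof.* Multiply (1.3) by $P_k$ and use $P_k\nabla g_k=0$. By (2.2) and (2.1),

$$-P_kB_ks_k=P_kA_ke_k,\qquad g_k=J_ke_k. \tag{4.6}$$

Add $P_kA_ks_k$ to the first equation and $J_ks_k$ to the second:

$$\begin{pmatrix}P_k(A_k-B_k)s_k\\ g_k+J_ks_k\end{pmatrix}=\begin{pmatrix}P_kA_k\\ J_k\end{pmatrix}e_{k+1}. \tag{4.7}$$

Since $A_k-A_*\to0$ and $J_k-\nabla g_k^t\to0$, the left side is $o(s_k)$ exactly when (4.4) and (4.5) hold.

The matrix on the right converges to $\begin{pmatrix}P_*A_*\\ \nabla g_*^t\end{pmatrix}$, which has full column rank. Indeed, a null vector $v$ satisfies $P_*v=v$, hence $v^tA_*v=v^tP_*A_*v=0$, and so $v=0$ by A3. By Lemma 2.2, the right side of (4.7) is $o(s_k)$ exactly when (4.1) holds. $\square$

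The Boggs–Tolle–Wang theorem [2], in the form of Corollary 5.4 of [7], is a special case.

**COROLLARY 4.3.** *Assume A1, A2, A3 and A5, and suppose that the Newton update (1.5) is defined and used at every iteration. Then $\{x_k\}$ converges q-superlinearly if and only if (4.4) holds.*

*Proof.* By (1.3) and then (1.5),

$$\nabla g_k^ts_k=-\nabla g_k^tB_k^{-1}\big[\nabla_xL(x_k,\lambda_k,c)+\nabla g_k(\lambda_{k+1}-\lambda_k)\big]=-g_k .$$

Thus (4.5) holds, and Theorem 4.2 applies. $\square$
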